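# A short proof of a corrected limit theorem for nearest neighbor regression under φ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guégan and Rakotomarolahy (2010) state that the multivariate k-nearest neighbor regression estimate of a φ-mixing time series is asymptotically normal and attains the optimal quadratic rate. We show by examples that this statement needs correction, and we derive a corrected version from one linear expansion. We assume smoothness, a positive density and a continuous conditional variance at the point of estimation, a finite second moment, and regular weights. With no rate of mixing, we obtain a necessary and sufficient condition for the normal limit and, given a moment of order above two, for the quadratic rate. For Markov series of order at most the embedding dimension, the announced normal limit always holds under these assumptions.

**Keywords:** Nearest neighbor regression - φ-mixing - Central limit theorem - Mean squared error.

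**JEL:** C14 - C22 - C53.

## 1 Introduction

A point forecast is of limited use without a measure of its error. Parametric forecasts inherit this measure from the model. For the nearest neighbor forecast, which averages what followed the past situations most similar to a given one, it has to come from a limit theorem. The target is the regression function

$$m(x)=E[X_{t+1}\mid (X_{t-d+1},\dots,X_t)=x].\tag{1.1}$$

For independent observations, consistency goes back to Stone (1977) and asymptotic normality to Mack (1981). Portier (2021) gives a functional version. For dependent observations, Yakowitz (1987) obtains the quadratic rate, and Yoshihara (1988) and Boente and Fraiman (1990) prove normality for related estimates. Gao, Hou and Lin (2026) study the neighbor radius under polynomial or geometric mixing.

Our subject is Theorem 2.1 of Guégan and Rakotomarolahy (2010), hereafter GR, which allows general weights and asks for no rate of mixing. Their argument consists of a bias lemma, two variance computations and three proofs of normality. It imports a covariance estimate from Yakowitz (1987) and a limit theorem from Peligrad and Utev (1997). It also needs the sequence of selected neighbors to be mixing, although the selection depends on the whole sample.

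We use no mixing property of the neighbors. We show that the estimate equals an ordinary sum over time plus a negligible remainder. The bias, the quadratic error and the limit law are all read from this expansion, for all the weights at once. The only mixing result that we use without proof is Ibragimov's covariance inequality.

The theorem cannot be proved exactly as printed. Its variance formula fails for a 2-dependent series, and its quadratic rate fails for uniform weights when the order of smoothness exceeds two. We therefore make the regularity conditions explicit and, under them, prove each conclusion in exactly the cases where it is true.

The ingredients are classical. The moment bounds follow the doubling argument of Ibragimov (1975) and the stopping argument of Hoffmann-Jørgensen (1974), which Peligrad (1985) adapted to φ-mixing. Lemma 5.2 is a row-stationary form of a theorem of Utev (1990), and we prove it in full. Enclosing the neighbor radius between deterministic radii is a familiar device (Collomb, 1980; Portier, 2021), and our grid is in the manner of Bahadur (1966). The signed weights used for higher smoothness follow Samworth (2012).

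Section 2 states the result and Section 3 gives the counterexamples. After a conclusion in Section 4, the proofs occupy Section 5.

## 2 Theoretical result

Let $(X_t)$ be a strictly stationary real series. Put $Z_t=(X_{t-d+1},\dots,X_t)$ and $Y_t=X_{t+1}$. We suppose that $Z_t$ has a density $h$. Given $Z_t=z$, the variable $Y_t$ has a density $f(y\mid z)$, with mean $m(z)$ and variance $v(z)$. We write $\varepsilon_t=Y_t-m(Z_t)$.

Let $\phi(j)$ be the supremum of $|P(B\mid A)-P(B)|$ over events $A$ of positive probability determined by $(Z_t,Y_t)_{t\le0}$ and events $B$ determined by $(Z_t,Y_t)_{t\ge j}$. For $j>d$, this is the mixing coefficient of $(X_t)$ at lag $j-d$.

Fix a point $x$, a norm on $\mathbb R^d$ and an integer $p\ge1$. As in GR, take

$$Q=\frac{2p}{2p+d},\qquad k\sim n^Q .$$

Order the pairs $(Z_t,Y_t)$, $1\le t\le n$, by increasing $\|Z_t-x\|$, breaking ties in any way. The estimate is

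$$m_n(x)=\sum_{i=1}^k w_iY_{(i)},\qquad \sum_{i=1}^k w_i=1 .\tag{2.1}$$

We allow two families of weights.

**(W1)** The $w_i$ are non-random and may be negative. With $w_{k+1}=0$, they satisfy $\sum_{i\le k}|w_i-w_{i+1}|=O(1/k)$ and $k\sum_i w_i^2\to\gamma^2$.

**(W2)** The $w_i$ are proportional to $K((x-Z_{(i)})/R^\theta)$, where $R=\|Z_{(k)}-x\|$ and $\theta\in\{0,1\}$. If all these values vanish, $w_i=1/k$. The function $K\ge0$ is bounded and continuous, and is Lipschitz if $\theta=1$. With $\zeta$ uniform on the unit ball, we require $EK(\theta\zeta)>0$ and put $\gamma^2=E[K(\theta\zeta)^2]/(EK(\theta\zeta))^2$.

Uniform weights and the exponential weights $\exp(-\|x-Z_{(i)}\|^2)$ are included, both with $\gamma=1$. The variation condition in (W1) holds for the decreasing weights of order $1/k$ that GR use.

The weights have a deterministic counterpart, in which ranks are replaced by expected counts. Put

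$$U(z)=nP(\|Z_0-x\|\le\|z-x\|),\qquad U_t=U(Z_t).$$

Let $r(u)$ be the radius of the ball $\{U\le u\}$, and let $r=r(k)$. Set $W_t=0$ if $U_t>k$, and otherwise

$$W_t=kw_{\lceil U_t\rceil}\quad\text{under (W1)},\qquad W_t=K((x-Z_t)/r^\theta)\quad\text{under (W2)}.$$

With $\mu=nEW_0$, define a bias term and a covariance term:

$$B_n=\frac n\mu E[W_0(m(Z_0)-m(x))],\qquad \Gamma_n=\frac k{\mu^2}\sum_{1\le t\ne t'\le n}E[W_t\varepsilon_tW_{t'}\varepsilon_{t'}].\tag{2.2}$$

**Theorem 2.1.** *Suppose that:*

*(i) $\phi(j)\to0$;*

*(ii) $m$ and $h$ are $C^p$ near $x$, and $z\mapsto f(y\mid z)$ is continuous at $x$ for every $y$;*

*(iii) $h(x)>0$, $EX_0^2<\infty$, and $v$ is finite and continuous at $x$;*

*(iv) the weights satisfy (W1) or (W2).*

*Then the following statements hold.*

*(a) We have $Em_n(x)-m(x)=B_n+o(n^{-Q/2})$. For $0\le\sigma<\infty$,*

$$\sqrt{n^Q}\,(m_n(x)-Em_n(x))\to_D N(0,\sigma^2)\tag{2.3}$$

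*if and only if $\gamma^2v(x)+\Gamma_n\to\sigma^2$.*

*(b) If also $E|X_0|^s<\infty$ for some $s>2$, then*

$$E[(m_n(x)-m(x))^2]=O(n^{-Q})\tag{2.4}$$

*if and only if $\Gamma_n=O(1)$ and $B_n=O(n^{-Q/2})$.*

*(c) We have $\Gamma_n\to0$, and hence (2.3) with $\sigma^2=\gamma^2v(x)$, under either of these conditions:*

- *(D1) $E[X_{t+1}\mid X_t,X_{t-1},\dots]=m(Z_t)$, as for every Markov series of order at most $d$;*
- *(D2) $\sum_j\sqrt{\phi(j)}<\infty$, and each $X_j$, $j\ge1$, has a bounded conditional density given $Z_0$. The bound may depend on $j$.*

*(d) We have $B_n=O(n^{-Q/2})$ under (W2) if $p=1$, or if $p=2$ and $K$ is even. The same holds under (W1), for any $p$, if*

$$\sum_{i=1}^k w_i(i/k)^{2l/d}=O(k^{-1/2})\quad\text{for all integers }1\le l<p/2.\tag{2.5}$$

The proof is in Section 5. Four remarks relate this statement to that of GR.

1- GR write the variance as $\gamma^2(v(x)+B^2)$ with $B=O(n^{-Q/2})$, so their limit is $\gamma^2v(x)$. Their proof discards the covariances between neighbors. Part (a) shows that negligible covariances, in the form $\Gamma_n\to0$, are necessary for their conclusion.

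2- Condition (iii) is absent from their statement but is used in their proof. The family (W1) and the conditions on $K$ are our way of making their weights precise. Summing to one is not enough: with $w_1=1$, independent standard Gaussian data, $d=1$ and $x=0$, the quadratic error is at least one.

3- Condition (2.5) is empty for $p\le2$. For larger $p$ it is satisfied by $w_i\propto c(i/k)$, where $c$ has bounded variation on $[0,1]$, has integral one, and is orthogonal to the finitely many powers $u^{2l/d}$ concerned.

4- Parts (a) and (b) need no rate of mixing. They also do without the boundedness and differentiability of $f$ that GR assume.

**Corollary 2.1.** *Assume (i)–(iv) and $\Gamma_n\to0$, and let $\hat\sigma\to\gamma\sqrt{v(x)}$ in probability. Let $0<\alpha<1$ and let $z_{1-\alpha/2}$ be the standard normal quantile. Then the interval with endpoints*

$$m_n(x)-B_n\pm\hat\sigma z_{1-\alpha/2}/\sqrt k$$

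*contains $m(x)$ with probability tending to $1-\alpha$.*

## 3 Three counterexamples

In this section $d=1$, $x=0$ and the weights are uniform. Each series satisfies both the printed hypotheses of GR and (i)–(iv). We write $(\beta_t)$ for independent fair bits, independent of the other random inputs.

**The variance formula can fail.** Let $X_t=V_{t-2\beta_t}$, with $V_t$ independent standard Gaussian variables. This series is 2-dependent. Its even and odd subsequences are independent, and each is symmetric in law. Thus $h$ and $f(\cdot\mid z)$ are standard Gaussian, $m=0$ and $v=1$.

The variables $X_t$ and $X_{t+2}$ use the same $V$ with probability $1/4$, and independent ones otherwise. In (2.2), odd lags contribute zero by symmetry. An even lag $j$ contributes

$$P(|X_0|\le r,\ |X_j|\le r)\,E[X_1X_{j+1}].$$

This is zero for $j\ge4$ and is equivalent to $k/(16n)$ for $j=2$. Hence $\Gamma_n\to1/8$. The limit in (2.3) is $N(0,9/8)$, whereas GR announce $N(0,1)$.

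**The rate can fail for $p\ge3$.** Let $X_{t+1}=1-\cos X_t+e_{t+1}$, with independent standard Gaussian innovations. This chain satisfies Doeblin's minorization, so its stationary version is φ-mixing. Its densities are smooth, bounded and positive. Here $B_n\asymp r^2\asymp n^{-2/(2p+1)}$, which is not $O(n^{-Q/2})$ when $p\ge3$. By part (b), (2.4) fails.

**A second moment is not enough for the rate.** Let $(V_t)$ and $(V'_t)$ be independent i.i.d. sequences with smooth even densities. The first density is supported in $[-1,1]$ and is positive at zero. The second is supported in $\{2\le|y|\le3\}$. Let $\ell_t$ be the number of consecutive ones in $\beta$ immediately before time $t$, and put $a(l)^2=1+2^l(l+2)^{-1}\log^{-3/2}(l+2)$. Define

$$X_t=\begin{cases}V_t&\text{if }\beta_t=0,\\ V'_t&\text{if }\beta_{t-1}=\beta_t=1,\\ a(\ell_{t-1})V'_t&\text{if }\beta_{t-1}=0,\ \beta_t=1.\end{cases}$$

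If one of $\beta_1,\dots,\beta_{j-2}$ is zero, then $(X_t)_{t\ge j}$ depends only on inputs of positive index. The mixing coefficient at lag $j$ is therefore at most $2^{2-j}$. The density $f(y\mid z)$ is constant in $z$ on $\{|z|\le1\}$ and on $\{|z|\ge2\}$, and can be interpolated smoothly on the unvisited set between them. Moreover $EX_0^2<\infty$, $m=0$ and $B_n=\Gamma_n=0$.

For $t\le n-k$, put $b_t=ck/(n-t)$ with $c$ small. The point $X_t$ is a neighbor if the following independent events all occur:

- $\ell_t\ge n$;
- $\beta_t=0$ and $\beta_{t+1}=1$;
- $|V_t|\le b_t$;
- fewer than $k$ of $V_{t+1},\dots,V_n$ lie in $[-b_t,b_t]$.

The last event has probability at least $1/2$ by Markov's inequality. The signs of the $X_t$ are fair and independent given the absolute values, so

$$k^2E[m_n(0)^2]=\sum_tE[X_{t+1}^2;\ X_t\text{ is a neighbor}]\ge c'E[a(\ell_0)^2;\ \ell_0\ge n]\sum_{t\le n-k}b_t .$$

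The right side is of order $(\log n)^{-1/2}\,k\log n$. Thus $kE[m_n(0)^2]\to\infty$, and (2.4) fails.

## 4 Conclusion

Under (i)–(iv), the nearest neighbor estimate behaves like a weighted sum over a deterministic ball. This one fact gives its bias, its limit law and, with slightly more than two moments, its quadratic error. It also identifies the two terms, $\Gamma_n$ and $B_n$, that decide whether the conclusions of GR hold.

We have not treated a data-driven choice of $k$, the estimation of $\Gamma_n$, or evaluation at the last observed state in place of a fixed $x$.

## 5 Proofs of Theorem 2.1 and Corollary 2.1

We assume (i)–(iv) throughout. Constants $C$ do not depend on $n$, which is taken large.

We use the following inequality of Ibragimov (1962). If $A$ and $A'$ are square integrable functions of $(Z_t,Y_t)_{t\le i}$ and of $(Z_t,Y_t)_{t\ge i+\nu}$ respectively, then

$$|\mathrm{Cov}(A,A')|\le2\sqrt{\phi(\nu)}\,\|A\|_2\|A'\|_2.\tag{5.1}$$

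The first two lemmas are general facts about mixing sums. The third is the only one that concerns nearest neighbors.

**Lemma 5.1.** *Let $\xi_t=\xi(Z_t,Y_t)$, $S_j=\xi_1+\dots+\xi_j$ and $\xi^*=\max_{1\le t\le N}|\xi_t|$. For $\kappa>0$ and $q\ge1$, with constants independent of $\xi$ and $N$,*

$$\max_{j\le N}\|S_j\|_2\le C_\kappa N^{1/2+\kappa}\|\xi_0\|_2\qquad\text{if }E\xi_0=0,\tag{5.2}$$

$$\|S_N\|_q\le C_q\Big(\max_{j\le N}\|S_j\|_1+\|\xi^*\|_q\Big).\tag{5.3}$$

**Proof 5.1.** We may assume that the right sides are finite. Let $M_N$ be the left side of (5.2), and choose $\nu$ with $2+4\sqrt{\phi(\nu)}\le2^{1+2\kappa}$. A sum of at most $2N$ terms splits into two blocks of at most $N$ terms and a gap of $\nu$ terms, the later pieces being shortened or empty if necessary. By (5.1),

$$M_{2N}\le2^{1/2+\kappa}M_N+\nu M_1.$$

Iteration gives (5.2).

For (5.3), put $c=2^{-q-2}$ and choose $\nu$ with $\phi(\nu)\le c$. Let $a=\max_{j\le N}\|S_j\|_1/c$ and $H=a+(\nu+1)\xi^*$. For $u>0$, let $\tau$ be the first $j$ with $|S_j|>u$.

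Condition on $\tau=j\le N$. By Markov's inequality and mixing, $|\sum_{j+\nu<t\le N}\xi_t|\le a$ with probability at least $1-2c$. In that case $\big||S_N|-u\big|\le H$. Therefore

$$P(|S_N|-H>u)\le2c\,P(\tau\le N)\le4c\,P(|S_N|+H\ge u).$$

Integrating against $qu^{q-1}du$ gives $\|(|S_N|-H)_+\|_q\le\frac12\||S_N|+H\|_q$. Hence $\|S_N\|_q\le3\|H\|_q$. ∎

**Lemma 5.2.** *Let the function $\xi$ depend on $n$. Suppose that, along some sequence $n\to\infty$, we have $E\xi_0=0$, $\|S_n\|_2=1$, and $nE[\xi_0^2;|\xi_0|>a]\to0$ for every $a>0$. Then $S_n\to_DN(0,1)$ along that sequence.*

**Proof 5.2.** Let $a\to0$ so slowly that $nE[\xi_0^2;|\xi_0|>a]=o(a)$. Then $nE[|\xi_0|;|\xi_0|>a]\to0$, and (5.3) shows that $\sum_t\xi_t1\{|\xi_t|>a\}\to0$ in $L^2$. After truncating and recentering, we may therefore assume that $|\xi_t|\le2a$ and $\|S_n\|_2\to1$.

Let the integers $J,\nu\to\infty$ so slowly that $J\nu a\to0$ and $J\sqrt{\phi(\nu)}\to0$. Keep $J$ blocks of length $b=\lfloor n/J\rfloor-\nu$, separated by gaps of length $\nu$. The discarded terms total $O(J\nu a)=o(1)$.

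By (5.1), the sum of the blocks has variance $J\|S_b\|_2^2(1+o(1))$, so $J\|S_b\|_2^2\to1$. Apply (5.1) also to the real and imaginary parts of the exponentials, one block at a time. The characteristic function of the sum then differs by $O(J\sqrt{\phi(\nu)})$ from that of $J$ independent copies of $S_b$.

It remains to check Lyapunov's condition for these copies. Fix $\nu_0$ with $\phi(\nu_0)\le1/16$. For $j\le b$, put $T=\sum_{j+\nu_0<t\le b}\xi_t$. By (5.1), $\|S_j+T\|_2^2\ge\frac34\|S_j\|_2^2$, so $\|S_j\|_2\le C(\|S_b\|_2+a)$. Now (5.3) gives

$$JE|S_b|^3\le CJ(J^{-1/2}+a)^3\to0.\qquad∎$$

We next record some elementary facts. The variable $U_t$ is uniform on $[0,n]$. Since $h$ is continuous and positive at $x$,

$$r(u')^d-r(u)^d\asymp\frac{u'-u}n\quad(0\le u<u'\le2k),\qquad\text{so that}\quad r^p\asymp n^{-Q/2}.\tag{5.4}$$

Furthermore,

$$|W_t|\le C1\{U_t\le k\},\qquad\mu\asymp k,\qquad \frac{kn}{\mu^2}EW_0^2\to\gamma^2.\tag{5.5}$$

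Under (W1), this holds because $\mu=k$ and $nEW_0^2=k^2\sum w_i^2$. Under (W2), it holds because $(x-Z_0)/r^\theta$, given $U_0\le k$, converges in law to $\theta\zeta$. As $m$ is Lipschitz near $x$, it follows that $B_n=O(r)$.

**Lemma 5.3.** *Put $L_n=\frac{\sqrt k}\mu\sum_{t=1}^nW_t\varepsilon_t$. Then*

$$\sqrt k\,(m_n(x)-m(x)-B_n)=L_n+D_n,\tag{5.6}$$

*where $D_n\to0$ in $L^1$. If $E|X_0|^s<\infty$ for some $s>2$, then $D_n\to0$ in $L^2$.*

**Proof 5.3.** Write $S(\psi)=\sum_{t=1}^n\psi_t$. Fix $0<\eta<1/12$ so small that $rk^\eta\to0$. Put $\Delta=\lceil k^{1/2+\eta}\rceil$ and $\delta=k^{1/2-\eta}$. We use (5.2) with $\kappa=Q\eta/2$, so that $n^\kappa\asymp k^{\eta/2}$.

*1. One form for all weights.* Under (W1), take $K\equiv1$, $\theta=0$ and $\lambda_j=k(w_j-w_{j+1})$. Under (W2), take $\lambda_k=1$ and all other $\lambda_j=0$. In both cases $\sum_j|\lambda_j|\le C$. Below, $j$ ranges over the indices with $\lambda_j\ne0$. Define the following functions of $t$:

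$$\hat g_j=K\Big(\frac{x-Z_t}{R^\theta}\Big)1\{Z_t\text{ has rank}\le j\},\qquad g_u=K\Big(\frac{x-Z_t}{r(u)^\theta}\Big)1\{U_t\le u\},$$

with $g_u=0$ for $u\le0$. Then $W=\sum_j\lambda_jg_j$. With $\hat W=\sum_j\lambda_j\hat g_j$, we have $m_n(x)=S(\hat WY)/S(\hat W)$ whenever the denominator is nonzero.

For $0<a\le\Delta$, put

$$G_{u,a}=1\{|U_t-u|\le a\}+\frac ak1\{U_t\le2k\},$$

so that $nEG_{u,a}+nEG_{u,a}^2\le Ca$. If $|u-j|\le\Delta$, then

$$|g_u-g_j|\le CG_{j,\Delta},\qquad\text{and}\qquad|\hat g_j-g_u|\le CG_{u,a}\ \text{ when }|U_{(j)}-u|\le a.\tag{5.7}$$

Indeed, the indicators can differ only when $U_t$ lies in the closed interval between the two thresholds, however ties are broken. The kernel factors differ only when $\theta=1$. In that case $j=k$ and $R=r(U_{(k)})$. We then use that $K$ is Lipschitz and that, by (5.4), $|r(u')/r(u)-1|\le C|u'-u|/k$ on $[k/2,2k]$.

*2. The denominator and the bias.* Put $\bar m_t=m(Z_t)-m(x)-B_n$, so that $E[W_0\bar m_0]=0$. Let $\psi$ be any of the $2k+2$ functions

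$$W,\qquad W\bar m/r,\qquad 1\{U_t\le u\}\quad(u=1,\dots,2k).$$

Each satisfies $|\psi_t|\le C1\{U_t\le2k\}$. By (5.2) and (5.3), $\|S(\psi)-ES(\psi)\|_q\le C_qk^{1/2+\eta/2}$ for every $q$.

Let $\Omega$ be the event that all these deviations are smaller than $\Delta$ in absolute value. By Markov's inequality, $P(\Omega^c)\le C_qk^{1-q\eta/2}$. Thus $P(\Omega^c)$ decreases faster than any power of $n$.

On $\Omega$, the counts give $|U_{(j)}-j|\le\Delta$ and $S(G_{j,\Delta})\le C\Delta$. Hence $S(|\hat W-W|)\le C\Delta$, by (5.7) with $u=j$ and $a=\Delta$. Both $\hat W$ and $W$ then vanish outside $\{U_t\le2k\}$, and $|\bar m_t|\le Cr$ on that set. So, on $\Omega$,

$$S(\hat W)=\mu+O(\Delta),\qquad S(\hat W\bar m)=O(r\Delta),\tag{5.8}$$

with non-random constants.

*3. The noise.* Let $u$ range over the $O(k^{2\eta})$ points of $j+\delta\mathbb Z$ within distance $\Delta$ of $j$. On $\Omega$, one of them lies within $\delta$ of $U_{(j)}$. By (5.7),

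$$|S(\varepsilon(\hat g_j-g_j))|\le\max_u|S(\varepsilon(g_u-g_j))|+C\max_uS(|\varepsilon|G_{u,\delta}).$$

The sums in the first maximum have mean zero. Since $v$ is bounded near $x$, those in the second have mean $O(\delta)$. By (5.2) and (5.7), all of them have standard deviation $O(k^{\eta/2}\sqrt\Delta)$. We bound each maximum by the largest mean plus the sum of the absolute deviations, and then sum against $|\lambda_j|$. This gives

$$\|1_\Omega\,S(\varepsilon(\hat W-W))\|_2\le C\delta+Ck^{1/4+3\eta}=o(\sqrt k).\tag{5.9}$$

*4. The expansion.* On $\Omega$, (5.8) yields

$$m_n(x)-m(x)-B_n=\frac{S(\varepsilon W)+S(\varepsilon(\hat W-W))+O(r\Delta)}{\mu+O(\Delta)}.$$

By (5.2), $\|L_n\|_2\le Ck^{\eta/2}$. With (5.9), we obtain

$$\|D_n1_\Omega\|_2\le Ck^{\eta/2}\Delta/k+o(1)+Crk^\eta\to0.$$

Finally, we always have $|D_n|\le C\sqrt k\sum_t(1+|Y_t|)$. Hence $\|D_n\|_s\le Cn^2$ whenever $E|X_0|^s<\infty$. By Hölder's inequality and the bound on $P(\Omega^c)$, $\|D_n1_{\Omega^c}\|_q\to0$ for $1\le q<s$. The choices $(q,s)=(1,2)$ and $q=2<s$ give the two assertions. ∎

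**Proof 5.4 (Proof of Theorem 2.1).** By (5.5) and the continuity of $v$,

$$\sigma_n^2:=EL_n^2=\gamma^2v(x)+\Gamma_n+o(1).\tag{5.10}$$

As $z\to x$, the functions $y\mapsto(y-m(z))^2f(y\mid z)$ converge pointwise, and their integrals $v(z)$ converge to $v(x)$. By Scheffé's lemma they converge in $L^1$. Consequently

$$\frac nkE[\varepsilon_0^2;\ |\varepsilon_0|>M_n,\ U_0\le k]\to0\qquad\text{whenever }M_n\to\infty.\tag{5.11}$$

(a) Since $EL_n=0$, taking expectations in (5.6) gives the bias formula. It also shows that $\sqrt k(m_n(x)-Em_n(x))-L_n\to0$ in $L^1$.

Consider a subsequence along which $\sigma_n\to\bar\sigma\in[0,\infty]$. If $\bar\sigma=0$, then $L_n\to0$ in $L^2$. Otherwise, (5.5) and (5.11) give the Lindeberg condition for $L_n/\sigma_n$, which tends to $N(0,1)$ by Lemma 5.2. So along this subsequence $L_n\to_DN(0,\bar\sigma^2)$ if $\bar\sigma$ is finite, and $L_n$ is not tight if $\bar\sigma$ is infinite. Thus (2.3) holds exactly when $\sigma_n\to\sigma$, and (5.10) concludes.

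(b) By Lemma 5.3,

$$\sqrt k\,\|m_n(x)-m(x)\|_2=(\sigma_n^2+kB_n^2)^{1/2}+o(1),$$

and (5.10) again concludes.

(c) Under (D1), the $W_t\varepsilon_t$ are martingale differences, so $\Gamma_n=0$.

Under (D2), put $c_{nj}=\frac nk|E[W_0\varepsilon_0W_j\varepsilon_j]|$. Then $|\Gamma_n|\le C\sum_{j\ge1}c_{nj}$, and $c_{nj}\le C\sqrt{\phi(j)}$ by (5.1). For fixed $j$, the event $U_j\le k$ confines $X_j$ to an interval of length $O(r)$, so $P(U_0\le k,U_j\le k)\le C_jrk/n$. We apply the Cauchy–Schwarz inequality, split at $|\varepsilon_0|=r^{-1/4}$ and use (5.11):

$$c_{nj}^2\le C\frac nkE[\varepsilon_0^2;\ U_0\le k,\ U_j\le k]\le C_j\sqrt r+o(1)\to0.$$

Dominated convergence gives $\Gamma_n\to0$.

(d) By (5.4), we need $B_n=O(r^p)$. This is already known for $p=1$. Under (W2) with $p=2$,

$$(m(z)-m(x))h(z)=h(x)\nabla m(x)\cdot(z-x)+O(\|z-x\|^2).$$

The linear term integrates to zero against an even kernel over the ball, so $B_n=O(r^2)$.

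Under (W1), let $F(\rho)$ and $A(\rho)$ be the integrals of $h$ and of $(m-m(x))h$ over the ball of center $x$ and radius $\rho$. Odd Taylor terms integrate to zero. Hence

$$F=\rho^d(P_1(\rho^2)+O(\rho^p)),\qquad A=\rho^d(P_2(\rho^2)+O(\rho^p)),$$

for polynomials with $P_1(0)>0$ and $P_2(0)=0$. The map $y\mapsto yP_1(y)^{2/d}$ has an analytic inverse near zero. Up to $O(\rho^p)$, the ratio $A/F$ is therefore an analytic function of $F^{2/d}$ that vanishes at zero:

$$A/F=\sum_{1\le l<p/2}c_lF^{2l/d}+O(\rho^p).$$

Since $F(r(j))=j/n$,

$$B_n=n\sum_{j=1}^k(w_j-w_{j+1})A(r(j))=\sum_{1\le l<p/2}c_l\Big(\frac kn\Big)^{2l/d}\sum_{j=1}^k(w_j-w_{j+1})\,j\Big(\frac jk\Big)^{2l/d}+O(r^p).$$

By summation by parts and $\max_j|w_j|=O(1/k)$, the inner sum equals $(1+2l/d)\sum_jw_j(j/k)^{2l/d}+O(1/k)$. By (2.5), this is $O(k^{-1/2})=O(r^p)$. ∎

**Proof 5.5 (Proof of Corollary 2.1).** By part (a), $\sqrt k(m_n(x)-B_n-m(x))\to_DN(0,\gamma^2v(x))$. This variance is positive, because $\gamma^2\ge1$ and $v(x)$ is the variance of a density. Slutsky's lemma gives the result. ∎
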